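# NEAR BREAKDOWN OF GMRES AND THE RESOLVENT AT THE ORIGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** When GMRES is applied to a singular or ill-conditioned system $Ax=b$, its least-squares problem may become nearly rank deficient, and the usual remedy is to stop. We ask for which matrices the iterate at hand is then a good one. The answer is expressed through
$$\Lambda(A)=\sup_{t>0}\ t\min_{|z|\le t}\|(zI-A)^{-1}\|.$$
Suppose GMRES starts from zero and stops at the last step $k$ at which its least-squares problem has no singular value below $\alpha$. Then the iterate minimizes $\|b-Ax\|+\alpha\|x\|$ to within a factor $(9\Lambda)^{7+\log_2k}$, whatever the order, rank, or condition number of $A$. A stronger resolvent condition gives a factor $O(k^2)$. The logarithmic dependence of the first growth exponent on $\Lambda$ and the exponent 2 are both unavoidable. For families of matrices of fixed order, boundedness of $\Lambda$ is necessary as well as sufficient for a uniform factor, and it holds exactly when the singular values are comparable to the moduli of the eigenvalues. If repeated diagonal copies of an $n\times n$ matrix $A$ and perturbations of norm $\alpha$ are admitted, the worst factor is at least a constant times $\sqrt\Lambda/n$. The upper bounds extend to the Householder implementation under the standard backward error model.

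**Key Words.** GMRES method, near breakdown, singular or ill-conditioned linear systems, resolvent conditions, pseudospectra, rounding errors

**AMS(MOS) subject classification.** 65F10, 65F22, 15A60

## 1. Introduction.

Consider a linear system
$$Ax=b,\qquad A\in\mathbb C^{n\times n},\tag{1.1}$$
which need not be consistent. The GMRES method of Saad and Schultz [19], started from $x_0=0$, chooses $x_k$ in $\mathcal K_k\equiv\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$ to minimize the Euclidean norm of $r_k=b-Ax_k$. Other starting vectors are covered by applying what follows to the equation for the correction. Set
$$\sigma_k\equiv\min_{v\in\mathcal K_k,\ \|v\|=1}\|Av\|$$
if $\dim\mathcal K_k=k$, and $\sigma_k\equiv0$ otherwise. We also put $\mathcal K_0=\{0\}$ and $\sigma_0=\infty$. The sequence $\sigma_k$ is nonincreasing. *Breakdown* at step $k$, as defined by Brown and Walker [4], means $\sigma_k=0$. We speak of *near breakdown* when $\sigma_k$ is small.

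Brown and Walker showed that a least-squares solution is reached before breakdown for every $b$ exactly when $\mathcal N(A)=\mathcal N(A^*)$. They also showed that consistent systems are solved when $A$ has index at most one, i.e., $\mathcal N(A)\cap\mathcal R(A)=\{0\}$. For practical use they recommended monitoring the conditioning of the least-squares problem and stopping when it becomes excessive.

Every nonsingular matrix satisfies both null-space conditions, so these cannot tell us when the recommendation is safe for a nearly singular matrix. The examples below show two ways in which it can fail. The first also shows that it is not enough for $A$ and $A^*$ to have essentially the same approximate null vectors.

*Example 1.1.* Let $n=2m$ and $0<\omega<1$. Index the standard basis cyclically by $-m<j\le m$, and set $Ae_j=\omega^{|j|}e_{j+1}$. Then $\|A\|=1$ and
$$\omega\|Av\|\le\|A^*v\|\le\omega^{-1}\|Av\|\quad\text{for all }v.$$
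For $b=e_1$, the solution is the unit vector $e_0$. Yet $x_k=0$ and $\sigma_k=\omega^k$ for $1\le k\le m$. For large $m$, the least-squares problem becomes numerically singular before any progress is made, however close $\omega$ is to one.

*Example 1.2.* Take
$$A=\begin{pmatrix}0&1\\ \varepsilon&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\ \varepsilon\end{pmatrix}.$$
The solution is $(1,1)^T$, but $x_1=\frac{1+\varepsilon}{2\varepsilon}\,b$, which is unbounded as $\varepsilon\to0$.

A single requirement excludes both failures. For $\alpha>0$, define
$$J_\alpha(x)\equiv\|b-Ax\|+\alpha\|x\|,\qquad J_\alpha^*\equiv\min_{x\in\mathbb C^n}J_\alpha(x).$$
The value $J_\alpha(x)$ is the largest residual norm that $x$ can have when $A$ is uncertain by $\alpha$. We ask that
$$J_\alpha(x_k)\le\beta\,J_\alpha^*\qquad\text{whenever}\qquad\sigma_{k+1}\le\alpha\le\sigma_k,\tag{1.2}$$
with a moderate factor $\beta$. The comparison is with all of $\mathbb C^n$, not just with the Krylov subspace. Our aim is to identify the matrices for which (1.2) holds.

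Exact breakdown has been studied further by Ipsen and Meyer [13] and Hayami and Sugihara [11]. The work closest to ours is that of Morikuni and Rozložník [15]. For consistent systems of index one, they bound the conditioning of the least-squares problem through the smallest nonzero singular value of $A$ and the angles between $\mathcal R(A)$ and $\mathcal R(A^*)$. Such bounds deteriorate as that singular value approaches zero. The backward stability theorems of [7] and [17] likewise assume that $A$ is numerically nonsingular.

For Hermitian semidefinite matrices, estimates free of a spectral gap belong to the regularization theory of conjugate gradient type methods [16], [10]. For non-Hermitian matrices, Calvetti, Lewis, and Reichel [6] obtain a regularization result when the exact data generate a finite-dimensional Krylov subspace. Resolvent norms are a familiar tool for bounding the rate of convergence of GMRES [8], [21], but those bounds require a pseudospectrum that excludes the origin. Here the pseudospectra of interest contain it.

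In §2, we prove (1.2) under a resolvent condition and then give two converses. One is an equivalence for families of fixed order, in the style of the Kreiss matrix theorem [14]. The other is quantitative and allows repeated copies and perturbations of $A$. In §3, we list classes of matrices that satisfy the condition and take rounding errors into account. In §4, we show that the dependence of our bounds on $k$ is essentially optimal.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathcal N$ and $\mathcal R$ for null-space and range, $A^\dagger$ for the pseudo-inverse, and
$$R(z)\equiv(zI-A)^{-1},\qquad s(z)\equiv\sigma_{\min}(zI-A)=1/\|R(z)\|.$$
Arithmetic is exact except in Theorem 3.1.

## 2. Theoretical discussion.

We address three questions:

- When does near breakdown imply that the residual is already small?
- How large can the iterates become in the meantime?
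- Which property of $A$ is necessary for (1.2)?

The relevant conditions are
$$\max_{|z|\le t}s(z)\ge t/\Lambda,\tag{D}$$
$$\max_{|z|=t}s(z)\ge t/M,\tag{C}$$
with $\Lambda,M\ge1$. Each asks for only one point, in a disc or on a circle, at which the resolvent has its natural size. Thus (D) fails when the disc $|z|\le t$ lies inside the $(t/\Lambda)$-pseudospectrum.

Let $\Lambda(A)$ and $M(A)$ be the smallest constants that work for all $t>0$. Then $1\le\Lambda(A)\le M(A)$, and neither changes when $A$ is multiplied by a nonzero scalar. Both are finite exactly when $R$ has at most a simple pole at zero, i.e., when $A$ has index at most one.

Our first lemma holds for every matrix. It converts an approximate null vector in the Krylov subspace into information about the resolvent.

**LEMMA 2.1.** *Suppose that $\sigma_k>0$ and $r_k\ne0$. There is a polynomial $h$ of degree at most $k$, with $h(0)=1$, such that*
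$$|h(z)|\,\bigl(\|r_k\|-\|zR(z)b\|\bigr)\le\sigma_{k+1}\,\|R(z)\|\,\|r_k\|\tag{2.1}$$
*for every $z$ that is not an eigenvalue of $A$.*

*Proof.* Write $r=r_k$, $\sigma=\sigma_{k+1}$, and $R=R(z)$. Since $r$ is nonzero and orthogonal to the $k$-dimensional space $A(\mathcal K_k)$, we have $\dim\mathcal K_{k+1}=k+1$. Choose a unit vector $v=p(A)b$, with $\deg p\le k$, such that $\|Av\|=\sigma$. The vector
$$u(z)\equiv R\,\bigl(p(z)b-v\bigr)$$
is obtained by applying to $b$ the divided difference $(p(z)-p(\lambda))/(z-\lambda)$, evaluated at $\lambda=A$. Hence $u$ is a polynomial in $z$ of degree less than $k$, with values in $\mathcal K_k$. Put $h(z)=1+z\,v^*u(z)$. From $AR=zR-I$ we obtain $h(z)=v^*\bigl(p(z)\,zRb-RAv\bigr)$, and so
$$|h(z)|\le|p(z)|\,\|zRb\|+\sigma\|R\|.\tag{2.2}$$
On the other hand, $r^*Au(z)=0$ and $r^*b=\|r\|^2$. Therefore
$$p(z)\bigl(r^*zRb-\|r\|^2\bigr)=r^*RAv,$$
which gives
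$$|p(z)|\bigl(\|r\|-\|zRb\|\bigr)\le\sigma\|R\|.\tag{2.3}$$
If $\|r\|\le\|zRb\|$, then (2.1) is trivial. Otherwise, multiply (2.2) by $\|r\|-\|zRb\|$ and use (2.3). □

Suppose that $\sigma_{k+1}=0$ and that $A$ has index at most one. Letting $z\to0$ in (2.1) bounds $\|r_k\|$ by the norm of the projection of $b$ onto $\mathcal N(A)$ along $\mathcal R(A)$. This recovers the two sufficient conditions of [4] quoted above.

For near breakdown we cannot let $z$ tend to zero. We need a point near the origin at which the resolvent is moderate and $h$ is not small. The next lemma supplies one, using two classical devices: replacing the zeros of a polynomial by their moduli, and Hadamard's three-circles theorem.

**LEMMA 2.2.** *Let $t>0$ and $k\ge1$, and suppose that* (C) *holds for all radii $\ge t$, or that* (D) *does. If $h$ is a polynomial of degree at most $k$ with $h(0)=1$, then there is a $z$ such that*
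$$|h(z)|\ge\theta,\qquad|z|\le Gt,\qquad\|R(z)\|\le K/\max\{t,|z|\}.\tag{2.4}$$
*Under* (C), $(\theta,G,K)=(1/2,\ 4k^2,\ M)$. *Under* (D), $(\theta,G,K)=(1/q,\ \tfrac32q^{\lceil\log_2k\rceil},\ q/3)$, *where $q=9\Lambda$.*

*Proof.* Assume (C). Write $h(z)=\prod(1-z/\zeta_j)$ and set $\tilde h(\rho)=\prod(1-\rho/|\zeta_j|)$, so that $|\tilde h(|z|)|\le|h(z)|$. The extremal property of the Chebyshev polynomial $T_k$ gives
$$1=\tilde h(0)\le T_k\Bigl(\frac{G+1}{G-1}\Bigr)\max_{[t,Gt]}|\tilde h|,$$
and
$$T_k\Bigl(\frac{G+1}{G-1}\Bigr)=\cosh\Bigl(2k\operatorname{artanh}\frac1{2k}\Bigr)\le\cosh(\log3)=\frac53.$$
Thus $|h|\ge3/5$ on an entire circle with radius in $[t,Gt]$. Take the point of this circle provided by (C).

Now assume (D). Put $t_j=q^jt$ and $l=\lceil\log_2k\rceil$. For $0\le j\le l$, choose $z_j$ with $|z_j|\le t_j$ and $s(z_j)\ge t_j/\Lambda$. Let $D_j$ be the closed disc with center $z_j$ and radius $t_j/(2\Lambda)$. On $D_j$ we have $|z|\le3t_j/2$ and $s(z)\ge t_j/(2\Lambda)$, so the last two inequalities in (2.4) hold there.

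Suppose that $|h|<1/q$ on every $D_j$, and let $N_j=\max_{|z|\le t_j}|h(z)|\ge1$. Apply the three-circles theorem about $z_j$ with radii $t_j/(2\Lambda)$, $2t_j$, and $8\Lambda t_j$. The middle disc contains $\{|z|\le t_j\}$ and the largest lies in $\{|z|\le t_{j+1}\}$. Hence
$$N_j^2<N_{j+1}/q,\qquad0\le j\le l.$$
By induction, $qN_l\ge q^{2^l}\ge q^k$, and then $N_{l+1}>q^kN_l$. This is impossible for a polynomial of degree at most $k$. □

These lemmas yield our main estimate. For $k\ge1$, define
$$\beta_k\equiv\begin{cases}768\,M^3k^2&\text{under (C)},\\[2pt] (9\Lambda)^{7+\log_2k}=(9\Lambda)^7\,k^{\log_2(9\Lambda)}&\text{under (D)},\end{cases}\tag{2.5}$$
and let $\beta_0=\beta_1$.

**THEOREM 2.3.** *Let $\alpha>0$. Suppose that* (C) *holds for all $t\ge M\alpha$, or that* (D) *holds for all $t\ge\Lambda\alpha$. Let $b$ be arbitrary.*

(a) *If $\sigma_k>0$ and $\sigma_{k+1}\le\alpha$, then some $y\in\mathcal K_k$ satisfies $J_\alpha(y)\le\frac12\beta_kJ_\alpha^*$.*

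(b) *If $\sigma_{k+1}\le\alpha\le\sigma_k$, then $J_\alpha(x_k)\le\beta_kJ_\alpha^*$.*

*Proof.* Take $\theta,G,K$ from Lemma 2.2, with $k$ replaced by 1 if $k=0$. Set
$$t=2K\alpha/\theta,\qquad\mu=4K^2G/\theta.$$
The hypothesis of that lemma holds for this $t$. Let $x$ minimize $J_\alpha$, and write $b=Ax+e$ and $J=J_\alpha^*=\|e\|+\alpha\|x\|$.

At any point $z$ as in (2.4), the resolvent $R=R(z)$ satisfies
$$\alpha\|R\|\le\theta/2,\qquad\|zR\|\le K,\qquad\|AR\|=\|zR-I\|\le2K.$$
Consequently,
$$\|zRb\|\le K\|e\|+2KGt\|x\|\le\mu J,\qquad\alpha\|Rb\|\le2KJ\le\mu J/4.\tag{2.6}$$

We first bound the residual. If $r_k\ne0$, apply Lemma 2.2 to the polynomial of Lemma 2.1. At the resulting point, (2.1) gives $\|r_k\|-\|zRb\|\le\|r_k\|/2$. So in all cases
$$\|r_k\|\le2\mu J.\tag{2.7}$$

Next write $r_k=p(A)b$, where $\deg p\le k$ and $p(0)=1$, and apply Lemma 2.2 to $p$. With the new point $z$, put
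$$y=R\,\bigl(r_k/p(z)-b\bigr).$$
As in Lemma 2.1, $y\in\mathcal K_k$. This is the collinear residual construction for shifted systems of Frommer and Glässner [9]. Since $b-Ay=zRb-ARr_k/p(z)$, it follows from (2.6) and (2.7) that
$$\|b-Ay\|\le(1+4K/\theta)\mu J,\qquad\alpha\|y\|\le\tfrac54\mu J.$$
As $K/\theta\ge2$, we obtain
$$J_\alpha(y)\le\frac{6K\mu}{\theta}J=\frac{24K^3G}{\theta^2}J.$$
The last factor equals $384M^3k^2$ under (C) and $\frac43q^{5+\lceil\log_2k\rceil}$ under (D). This proves (a).

For (b), note that $r_k\perp A(x_k-y)$. Hence both $\|r_k\|$ and $\|A(x_k-y)\|$ are at most $\|b-Ay\|$. Since $\alpha\le\sigma_k$, also $\alpha\|x_k-y\|\le\|b-Ay\|$. Thus $J_\alpha(x_k)\le2J_\alpha(y)$. □

The theorem applies to every matrix of index at most one, with $\Lambda=\Lambda(A)$ or $M=M(A)$. It says something about every iterate, since one may take $\alpha=\sigma_k$. In particular, for a consistent system and any step before breakdown,
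$$\|x_k\|\le\beta_k\|A^\dagger b\|,\qquad\|r_k\|\le\beta_k\,\sigma_{k+1}\|A^\dagger b\|.\tag{2.8}$$
The smallest nonzero singular value of $A$ does not appear.

For a strongly inconsistent system, one wants to bound the distance from $r_k$ to the least-squares residual $r_*$. When $\mathcal N(A)=\mathcal N(A^*)$, the proof of [4, Thm. 2.5] shows that $\sigma_{k+1}\|r_k\|\le\|A\|\,\|r_k-r_*\|$, so that convergence forces near breakdown. We obtain an estimate in the opposite direction.

**COROLLARY 2.4.** *Suppose that $\mathcal N(A)=\mathcal N(A^*)$ and $\sigma_k>0$. Form $\beta_k$ with $\Lambda(A)$ or $M(A)$, and put $\delta=\sigma_{k+1}\|A^\dagger b\|$. Then*
$$\|r_k-r_*\|\le\beta_k\max\bigl\{\delta,\ \sqrt{\delta\|r_*\|}\bigr\}.$$

*Proof.* For $0<\omega\le1$, let $D$ act as $\omega I$ on $\mathcal N(A)$ and as $I$ on its orthogonal complement $\mathcal R(A)$. Then $AD=DA=A$. The right-hand side $Db=AA^\dagger b+\omega r_*$ has Krylov subspaces $D(\mathcal K_j)$, and its $k$th GMRES residual is the orthogonal sum $(r_k-r_*)+\omega r_*$. Its values of $\sigma_j$ lie between the original ones and $1/\omega$ times them. Theorem 2.3(a), with $\alpha$ decreasing to $\sigma_{k+1}/\omega$, gives
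$$\|r_k-r_*\|\le\tfrac12\beta_k\bigl(\omega\|r_*\|+\delta/\omega\bigr).$$
Take the infimum over $\omega$. □

We turn to necessity. For a single matrix, finiteness of $\Lambda(A)$ is just the index condition. For a family of fixed order, the next theorem shows that boundedness of $\Lambda$ is the correct uniform version of that condition.

**THEOREM 2.5.** *Fix $n$, and let $\mathcal F\subseteq\mathbb C^{n\times n}$. The following are equivalent, where each constant is to be independent of $A\in\mathcal F$.*

(i) *$\Lambda(A)$ is bounded.*

(ii) *There is a $\beta$ such that* (1.2) *holds for all $b$, $k$, and $\alpha>0$.*

(iii) *There is a $C$ such that, for every $x$, GMRES with $b=Ax$ reaches a solution before breakdown, and all its iterates satisfy $\|x_k\|\le C\|x\|$.*

(iv) *There is a $C$ such that, for every $j$, the $j$th largest singular value of $A$ is at most $C$ times the $j$th largest modulus of an eigenvalue.*

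(v) *There is a $C$ such that $A=S\operatorname{diag}(A_1,\dots,A_l)S^{-1}$, where $\kappa_2(S)\le C$ and each block is either zero or nonsingular with $\kappa_2(A_i)\le C$.*

*Proof.* Theorem 2.3 shows that (i) implies (ii), since $k\le n$. Assume (ii) and let $b=Ax$. Taking $\alpha=\sigma_k$ gives $\|x_k\|\le\beta\|x\|$. At the last step before breakdown, letting $\alpha\to0$ gives $r_k=0$. Thus (iii) holds.

Assume (v). Within each block, the singular values and eigenvalue moduli agree to within a factor $C$. The similarity changes each ordered singular value by at most another factor $C$. This gives (iv).

To obtain (i) from (v), fix $t>0$ and choose $z\in[-t,t]$ at distance at least $t/(n+1)$ from every eigenvalue. A block with $\|A_i\|>2Ct$ has smallest singular value greater than $2t$, so $\|(zI-A_i)^{-1}\|\le1/t$. Any other block, of order $n_i$ say, satisfies
$$\|(zI-A_i)^{-1}\|\le\frac{\|zI-A_i\|^{n_i-1}}{|\det(zI-A_i)|}\le\frac{(2C+1)^n(n+1)^n}{t}.$$

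It remains to derive (v) from each of (iii) and (iv). We use induction on $n$, the case $n=1$ being trivial. It suffices to show that every sequence of nonzero matrices in $\mathcal F$ has a subsequence on which (v) holds.

The following splitting will be used twice. Suppose that $B_i/\|B_i\|\to B$, where $B$ has index at most one. The spectral projections of $B_i/\|B_i\|$ for a small disc about zero converge to that of $B$. For large $i$, therefore, a similarity of bounded condition number takes $B_i$ to $B_i'\oplus B_i''$, where the blocks are restrictions of $B_i$ to invariant subspaces. Here $B_i'$ has positive order and bounded condition number, and $\|B_i''\|=o(\|B_i\|)$.

Assume (iv), and pass to a subsequence on which $A/\|A\|$ converges. The limit satisfies (iv), so its rank equals the number of its nonzero eigenvalues. Its index is thus at most one, and the splitting applies. The eigenvalues of $A''$ are the smallest ones of $A$, and its singular values are comparable to the smallest ones of $A$. Hence the matrices $A''$ satisfy (iv), and induction finishes the argument.

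Finally assume (iii), which is inherited by restrictions to invariant subspaces. A nonzero $b\in\mathcal N(A)\cap\mathcal R(A)$ would cause breakdown at the first step, so $A$ has index at most one. The final iterate for $b=Ax$ is the projection of $x$ onto $\mathcal R(A)$ along $\mathcal N(A)$. This projection therefore has norm at most $C$. If infinitely many members of the sequence are singular, we split off their null-spaces and use induction.

Otherwise, put $B=A^{-1}$. For $x=B^2c$ with $c\ne0$, the first iterate is $(c^*Bc/\|c\|^2)Bc$. Hence
$$\|Bc\|\,|c^*Bc|\le C\|c\|^2\|B^2c\|\quad\text{for all }c.\tag{2.9}$$
This inequality is homogeneous in $B$, so it holds for any limit $B_0$ of $B/\|B\|$. If $B_0^2c=0\ne B_0c$, then (2.9) fails for $B_0$ at $c+\tau B_0c$ for a suitable $\tau$. So $B_0$ has index at most one. The splitting of $B$ also splits $A$, into a well-conditioned block and a restriction of smaller order, and induction applies again. □

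The necessity part of this proof gives no constants. We now give a quantitative converse. Let
$$A^{(d)}\equiv\operatorname{diag}(A,\dots,A)\qquad(d\text{ copies}).$$
Repetition leaves the spectrum, pseudospectra, numerical range, and set of singular values unchanged. We show that if a pseudospectrum of $A$ contains a large disc about the origin, then a matrix close to $A^{(d)}$ suffers exact breakdown far from the solution.

A qualitative forerunner is the description of norm limits of nilpotent operators in [1], and a related nearness problem for pencils is studied in [5]. The integral identity in the proof follows the pattern of the weighted division formulas of Berndtsson [2].

**THEOREM 2.6.** *There is an absolute constant $C$ with the following property. Suppose that $0<\varepsilon\le\rho$ and that $s(z)\le\varepsilon$ for all $|z|\le\rho$. Then there are an integer $m\le Cn\log(2\rho/\varepsilon)$, a matrix $A'$ with*
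$$\|A'-A^{(d)}\|\le Cn\sqrt{\varepsilon\rho},\qquad d=2n+mn^2,$$
*and a unit vector $x$ such that GMRES, applied to $A'$ and $b=A'x$, breaks down within $m$ steps with all residual norms at least $\rho/2$.*

*Proof.* Scale so that $\rho=1$, and raise to $\varepsilon$ all singular values of $A$ that are below $\varepsilon$. After this perturbation, of norm at most $\varepsilon$, we have $\|A^{-1}\|=1/\varepsilon$ and $s(z)\le2\varepsilon$ on the closed unit disc. We regard $\mathbb C^{n\times n}$ as a Hilbert space with the Frobenius norm. Left multiplication by $A$ on this space is $A^{(n)}$.

*Step 1: a quadratic identity for the resolvent.* Write $R(\zeta)=P(\zeta)/\psi(\zeta)$, where $\psi$ is the minimal polynomial of $A$. The matrix polynomial $P$ has degree less than $n$ and vanishes nowhere. Define the smooth functions
$$W(\zeta)=\frac{PP^*}{\|P\|_F^2},\qquad Y(\zeta)=(\zeta I-A)W(\zeta)=\frac{\psi P^*}{\|P\|_F^2}.$$
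On the unit disc, $\|Y\|_F=1/\|R\|_F\le2\varepsilon$.

Let $\bar\partial=\partial/\partial\bar\zeta$, and let $P_\perp$ be the component of $P'$ orthogonal to $P$. Differentiation gives $\bar\partial W=PP_\perp^*/\|P\|_F^2$, whence
$$\|\bar\partial W\|_F^2\le\frac{\|P_\perp\|_F^2}{\|P\|_F^2}=\frac14\Delta\log\|P\|_F^2.$$
By Green's theorem, the integral of the right side over the plane is $\pi\deg P$. The Cauchy–Schwarz inequality then gives $\int_{|\zeta|<1}\|\bar\partial W\|_F\,da\le\pi\sqrt n$, where $da$ is area measure.

Fix $z$ in the open unit disc, not an eigenvalue, and put
$$g(\zeta)=\operatorname{tr}\bigl(R(z)Y(\zeta)\bigr)=1+(\zeta-z)\operatorname{tr}\bigl(R(z)W(\zeta)\bigr).$$
The Cauchy–Pompeiu formula for $g^2$ at $z$ reads
$$1=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{g(\zeta)^2}{\zeta-z}\,d\zeta-\frac2\pi\int_{|\zeta|<1}g\,\operatorname{tr}\bigl(R(z)\bar\partial W\bigr)\,da.$$
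Define linear maps on $\mathbb C^{n\times n}$, independent of $z$, by
$$\mathcal TX=-\frac2\pi\int_{|\zeta|<1}\operatorname{tr}(XY)\,\bar\partial W\,da,\qquad\mathcal T_jX=\frac1{2\pi i}\oint_{|\zeta|=1}\operatorname{tr}(XY)\,Y\,\frac{d\zeta}{\zeta^{j+1}}.$$
Then $\|\mathcal T\|\le4\varepsilon\sqrt n$ and $\|\mathcal T_j\|\le4\varepsilon^2$. Let $m$ be the least positive integer such that
$$2^{m-1}\ge10mn(2/\varepsilon)^{2n};\tag{2.10}$$
thus $m=O(n\log(2/\varepsilon))$. With $\mathcal S_z=\mathcal T+\sum_{j<m}z^j\mathcal T_j$, expansion of $1/(\zeta-z)$ yields
$$\operatorname{tr}\bigl(R(z)\,\mathcal S_z(R(z))\bigr)=1+O(z^m)\qquad(z\to0).\tag{2.11}$$

*Step 2: the perturbed matrix.* Put $\tau=\sqrt\varepsilon$. On the space $\mathcal H$ of tuples $(X;V_0,\dots,V_{m-1};Z)$ of $n\times n$ matrices, define $A'$ by
$$\begin{aligned}X&\mapsto AX+\tau(\operatorname{tr}Z)I,\\ (V_0,\dots,V_{m-1})&\mapsto(V_1,\dots,V_{m-1},\,V_0-\tau X),\\ Z&\mapsto AZ+\tau^{-1}\mathcal TX+\tau^{-2}\sum_{j<m}\mathcal T_jV_j.\end{aligned}$$
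The four coupling terms have norms at most $n\sqrt\varepsilon$, $\sqrt\varepsilon$, $4\sqrt{n\varepsilon}$, and $4\varepsilon\sqrt m$. Since $\varepsilon m=O(n)$, their sum is $O(n\sqrt\varepsilon)$. Without them, $A'$ is $A^{(n)}\oplus U\oplus A^{(n)}$, where $U$ is unitary of order $mn^2$.

Every eigenvalue of $U$ lies on the unit circle, and so is an eigenvalue of a matrix within $2\varepsilon$ of $A$. Use one such copy for each eigenvalue, counted with multiplicity. The corresponding eigenvectors are orthogonal, so $U$ is unitarily equivalent to the restriction to an invariant subspace of a matrix within $2\varepsilon$ of $A^{(mn^2)}$. Extend the coupling terms by zero on $\mathcal H^\perp$. We obtain a matrix, still called $A'$, that is within $O(n\sqrt\varepsilon)$ of $A^{(d)}$ and has $\mathcal H$ as an invariant subspace.

*Step 3: a Jordan chain.* Let $\phi(z)=\det(I-zA^{-1})$. Then $\phi R=-\operatorname{adj}(I-zA^{-1})A^{-1}$ is a polynomial, with spectral norm at most $(2/\varepsilon)^n$ on the unit disc. Let $y(z)\in\mathcal H$ be the polynomial with components
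$$X=\phi^2R,\qquad V_j=\tau z^jX,\qquad Z=\tau^{-1}(\phi R)\,\mathcal S_z(\phi R).$$
Substitution and (2.11) show that $(zI-A')y(z)=O(z^m)$. The Taylor coefficients of $y$ therefore satisfy
$$A'y_0=0,\qquad A'y_j=y_{j-1}\quad(1\le j<m).$$
We have $\|y_0\|\ge\|A^{-1}\|_F\ge1$, so these vectors are linearly independent. On the unit circle, $|\phi|\le(2/\varepsilon)^n$ and $\tau^{-1}\|\mathcal S_z\|\le8m\sqrt n$. It follows that $\|y(z)\|\le10mn(2/\varepsilon)^{2n}$ there. By Cauchy's estimate and (2.10), $\|y_{m-1}\|\le2^{m-1}$.

*Step 4: breakdown.* Let $\mathcal Y_j=\operatorname{span}\{y_0,\dots,y_j\}$, with $\mathcal Y_{-1}=\{0\}$, and let $\delta_j=\operatorname{dist}(y_j,\mathcal Y_{j-1})$. Since $\delta_0/\delta_{m-1}\ge2^{-(m-1)}$, some $j$ with $1\le j<m$ satisfies $\delta_{j-1}/\delta_j\ge1/2$. Take the unit vector $x\in y_j/\delta_j+\mathcal Y_{j-1}$. Then
$$b=A'x\in y_{j-1}/\delta_j+\mathcal Y_{j-2}.$$
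All Krylov subspaces of $b$ lie in $\mathcal Y_{j-1}$, and $A'$ maps them into $\mathcal Y_{j-2}$. Hence GMRES breaks down by step $j$, and each residual has norm at least $\operatorname{dist}(b,\mathcal Y_{j-2})=\delta_{j-1}/\delta_j\ge1/2$. □

To combine the two directions, let $\beta_k^*(A)$ be the smallest $\beta$ for which (1.2) holds at all steps up to $k$, for all $\alpha>0$, all $d$, all coefficient matrices within $\alpha$ of $A^{(d)}$, and all right-hand sides.

**COROLLARY 2.7.** *If $\Lambda=\Lambda(A)$ is finite and $k\ge Cn\log(2\Lambda)$, then*
$$\frac{\sqrt\Lambda}{2Cn}\le\beta_k^*(A)\le(18\Lambda)^{7+\log_2k},$$
*where $C\ge1$ is the constant of Theorem 2.6. The upper bound holds for every $k\ge1$.*

*Proof.* Repetition does not change $s(z)$, and a perturbation of norm $\alpha$ lowers it by at most $\alpha$. The perturbed matrix thus satisfies (D) with constant $2\Lambda$ for $t\ge2\Lambda\alpha$. Theorem 2.3 gives the upper bound.

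The lower bound is trivial if $\Lambda=1$. Otherwise, for $1\le\lambda<\Lambda$, choose $\rho$ such that $s(z)\le\rho/\lambda$ on $|z|\le\rho$. Apply Theorem 2.6 and put $\alpha=Cn\rho/\sqrt\lambda$. For the resulting system, $J_\alpha^*\le\alpha$. Some $j<m$ satisfies $\sigma_{j+1}\le\alpha\le\sigma_j$, and $J_\alpha(x_j)\ge\rho/2$. Now let $\lambda\to\Lambda$. □

Thus any criterion for (1.2) that ignores repetition and tolerates perturbations of size $\alpha$ must bound $\Lambda(A)$, with a loss that is only polynomial in $n$ and $\beta$.

## 3. Practical handling of near breakdown.

Condition (C) can often be verified with no knowledge of the small singular values of $A$.

- If $A+A^*$ is positive or negative semidefinite, then $s(-t)\ge t$ or $s(t)\ge t$, respectively. Hence $M(A)=1$.
- If $A=I-T$, then $M(A)\le\sup_{j\ge0}\|T^j\|$, because $t(tI+A)^{-1}=\sum_{j\ge0}t(1+t)^{-j-1}T^j$ when the supremum is finite. This covers systems preconditioned by a stationary method with a power-bounded iteration matrix.
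- In particular, $M(I-T)\le\sqrt n$ when $\|T\|_1\le1$ or $\|T\|_\infty\le1$. This includes every finite Markov chain, however nearly uncoupled. After scaling, it includes every matrix with nonnegative diagonal that is weakly diagonally dominant by rows or by columns.
- If $A=VDV^{-1}$ with $D$ diagonal, then $M(A)\le n\kappa_2(V)$. Indeed, the circle $|z|=t$ contains a point whose argument differs by at least $\pi/n$ from that of each nonzero eigenvalue. Its distance from the spectrum is at least $t/n$.

Since (C) and (D) survive perturbation, Theorem 2.3 also applies in floating point arithmetic. Let $0<\gamma\le1$ and $\eta=\gamma\|A\|$. We assume the following about the computation.

**(F1)** The computed $(j+1)\times j$ Hessenberg matrices $H_j$ and least-squares right-hand side $c$ are those of the exact Arnoldi process, with orthonormal basis matrices $Q_j$, for some $A+E$ and $b+f$. Here $\|E\|\le\eta$ and $\|f\|\le\gamma\|b\|$.

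**(F2)** At the final step $k$, the computed coefficient vector $\hat y$ minimizes $\|c+g-(H_k+F)y\|$, where $\|F\|\le\eta$ and $\|g\|\le\gamma\|b\|$.

**(F3)** The returned vector satisfies $\|\hat x-Q_k\hat y\|\le\gamma\|\hat y\|$.

These are the standard backward error properties of the Householder implementation [22], with $\gamma$ equal to unit rounding error times a low-degree polynomial in $n$; see [7] and [12, Chs. 19, 20]. None of them involves $A^{-1}$.

In the next theorem, $\sigma_j$ refers to $A+E$ and $b+f$. It is the smallest singular value of the computed $H_j$, or zero once the Arnoldi process has terminated. The functional $J_\alpha$ still refers to $A$ and $b$.

**THEOREM 3.1.** *Suppose that $A$ has index at most one and that* (F1)–(F3) *hold. Let $\alpha>0$ satisfy $\alpha\ge2\eta$, and let $\nu\ge1$. If the iteration is stopped at a step $k$ with $\sigma_k\ge\alpha$ and $\sigma_{k+1}\le\nu\alpha$, then*
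$$J_\alpha(\hat x)\le25\,\nu\,\beta_k\,J_\alpha^*,$$
*where $\beta_k$ is given by* (2.5) *with $M=2M(A)$ or $\Lambda=2\Lambda(A)$.*

*Proof.* Let $x$ minimize $J_\alpha$, and put $J=J_\alpha^*$. Since $\gamma\|b\|\le\|b-Ax\|+\eta\|x\|\le J$, we have $\|f\|,\|g\|\le J$, and
$$\|b+f-(A+E)x\|+\nu\alpha\|x\|\le3\nu J.$$
The matrix $A+E$ satisfies (C) or (D), with the doubled constant, on the range required by Theorem 2.3 at level $\nu\alpha$. Part (a) of that theorem gives a $y\in\mathbb C^k$ with
$$\|c-H_ky\|+\alpha\|y\|\le\tfrac32\nu\beta_kJ.$$
Put $\Delta=2\nu\beta_kJ$. The residual of $y$ in the problem of (F2) has norm at most $\Delta$. The same then holds for the residual of $\hat y$ and, by orthogonality, for $(H_k+F)(\hat y-y)$. Because $\sigma_{\min}(H_k+F)\ge\alpha/2$, it follows that $\alpha\|\hat y\|\le3\Delta$. Finally,
$$\|b-A\hat x\|\le\Delta+\|f\|+\|g\|+3\eta\|\hat y\|\le\tfrac{13}2\Delta,\qquad\alpha\|\hat x\|\le2\alpha\|\hat y\|\le6\Delta.$$
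Adding these bounds proves the theorem. □

For a consistent system with $A\ne0$, the choice $\alpha=2\eta$ gives
$$\|b-A\hat x\|\le50\,\nu\beta_k\,\gamma\,\|A\|\,\|A^\dagger b\|,\qquad\|\hat x\|\le25\,\nu\beta_k\,\|A^\dagger b\|.$$
For the semidefinite, Markov, and diagonally dominant classes above, $\beta_k$ is bounded by a fixed polynomial in $n$. For these classes, therefore, the stopped iteration returns a residual at the level of rounding error and a solution of nearly minimal norm, up to $\nu$ and a polynomial factor. The matrix may have any number of singular values near or below the rounding level.

The stopping test can be carried out with the triangular factor $T_j$ of $H_j$. The number $1/\|T_j^{-1}\|_F$ lies between $\sigma_j/\sqrt j$ and $\sigma_j$ and can be updated in $O(j^2)$ operations. Comparing it with $\alpha$ gives $\nu=\sqrt{k+1}$, apart from rounding in the test itself. Incremental condition estimation [3], which is advocated in [4], is cheaper. It bounds $\sigma_j$ only from above, so it certifies the condition on $\sigma_{k+1}$ but not the one on $\sigma_k$.

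## 4. Extremal examples.

We now show that the growth with $k$ in (2.5) reflects the behavior of GMRES itself.

**THEOREM 4.1.** (a) *For each $\epsilon>0$, there are consistent systems with $M(A)$ bounded and $k$ arbitrarily large for which* (1.2) *requires $\beta\ge k^{2-\epsilon}$.*

(b) *There is an absolute constant $C$ such that, for each $q\ge16$, there are consistent systems with $\Lambda(A)\le Cq^2$ and $k$ arbitrarily large for which* (1.2) *requires $\beta\ge k^{(\log_2q)/5}$.*

*Proof.* Both parts use one construction. Let $\chi$ be a polynomial of degree $n$ with $\chi(0)=1$. On the space $\mathcal U=\{f/\chi:\deg f<n\}$, define
$$(Au)(z)=zu(z)-\lim_{\zeta\to\infty}\zeta u(\zeta).$$
If $\chi(t)\ne0$, then
$$\bigl((A-tI)^{-1}u\bigr)(z)=\frac{u(z)-u(t)}{z-t}.\tag{4.1}$$
Let $|u|_{\mathcal C}$ be the $L^2$ norm with respect to arc length on a contour $\mathcal C$ to be specified. Give $\mathcal U$ the inner product norm
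$$\|u\|^2=|u|_{\mathcal C}^2+|A^{-1}u|_{\mathcal C}^2,$$
and represent $A$ in an orthonormal basis. Resolvents commute with $A^{-1}$, so a resolvent bound in $|\cdot|_{\mathcal C}$ also holds in $\|\cdot\|$.

In both examples, evaluation at $4$ will be bounded by $C|u|_{\mathcal C}$. Since $u(0)=u(4)-4(A^{-1}u)(4)$, we then have $|u(0)|\le C\|u\|$. Here and below, $C$ and $c$ denote positive constants independent of $n$.

Take $b=1/\chi$, $k=n-1$, and $\alpha=\sigma_n$. Since $A^jb=z^j/\chi$ for $j<n$, we have $\mathcal K_n=\mathcal U$ and $\alpha=1/\|A^{-1}\|$. The residual $r_{n-1}$ takes the value 1 at zero, so $\|r_{n-1}\|\ge c$. Consequently (1.2) requires
$$\beta\ge c\,\|A^{-1}\|/\|A^{-1}b\|.\tag{4.2}$$
The $j$th Taylor coefficient $u_j$ of $u\in\mathcal U$ equals $(A^{-j}u)(0)$, and therefore
$$\|A^{-1}\|^j\ge c\,|u_j|/\|u\|.\tag{4.3}$$

*Example 4.1: part* (a). This example is suggested by Szegő's form of Markov's inequality at a corner [20]. Fix an integer $m\ge3$, on which the constants may depend. Let $\mathcal C$ be the boundary of the sector $S=\{|\arg z|\le\pi/(2m)\}$. For a large integer $l$, let $\chi=(1+z^m)^l$, so that $n=ml$. On $S$ we have $\operatorname{Re}z^m\ge0$, and hence
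$$|\chi|\ge(1+|z|^{2m})^{l/2},\qquad|1/\chi-1|\le\min\{2,\ l|z|^m\}.\tag{4.4}$$
For $t>0$, we have $\operatorname{dist}(t,\mathcal C)\ge ct$ and $|1/(z-t)|_{\mathcal C}\le Ct^{-1/2}$. Cauchy's formula gives $|u(t)|\le Ct^{-1/2}|u|_{\mathcal C}$. By (4.1), $\|R(t)\|\le C/t$, so $M(A)\le C$. Also $A^{-j}b=(1/\chi-1)/z^j$ for $j=1,2$, and (4.4) gives
$$\|A^{-1}b\|\le Cl^{3/(2m)}.$$

Put $a=2-2/m$ and $L=(l/6)^a$, and let $u=f/\chi$, where
$$f(z)=\sum_{j<l}\frac{(-Lz)^j}{\Gamma(1+aj)}.$$
This is a section of the Mittag-Leffler function $E_a(-Lz)$. That function is bounded on $S$ independently of $L$, because $\pi/(2m)<\pi(1-a/2)$; see [18, Thm. 1.6].

The inequality $\Gamma(1+\xi)\ge(\xi/e)^\xi$ shows that $L^j/\Gamma(1+aj)$ is at most $e^{l/6}$ for all $j$, and at most $2^{-j}$ for $j\ge l$. Thus $|f|\le C$ on $S\cap\{|z|\le1\}$. On the rest of $S$, we have $|f|\le le^{l/6}|z|^{l-1}$, while $|\chi|\ge2^{l/2}|z|^l$. Hence $|u|\le C/(1+|z|)$ on $S$. Moreover, $|u-1|\le CL|z|$ there when $|z|\le1/L$. These bounds give $\|u\|\le CL^{1/2}$.

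Since $\chi=1+O(z^m)$, we have $|u_{m-1}|\ge cL^{m-1}$. By (4.3),
$$\|A^{-1}\|\ge cL^{1-1/(2m-2)}\ge c\,l^{2-3/m}.$$
Now (4.2) gives $\beta\ge c\,l^{2-9/(2m)}$. Choosing $m>9/(2\epsilon)$ and letting $l\to\infty$ proves (a).

*Example 4.2: part* (b). The constants are now absolute. Let $\mathcal C$ consist of the circle $|z|=2$ and the circles $\mathcal C_i=\{|z-q^{-i}|=q^{-i-1}\}$, $i\ge1$. For a large integer $l$, let $n=\lceil4^l\log_2q\rceil$ and $\chi=1+z^n$.

At $t=q^{-i}$, we have $\operatorname{dist}(t,\mathcal C)=t/q$, and summing over the circles gives $|1/(z-t)|_{\mathcal C}^2\le Cq/t$. The mean value property on $\mathcal C_i$ gives $|u(t)|^2\le C(q/t)|u|_{\mathcal C}^2$. By (4.1), $\|R(t)\|\le Cq/t$.

For $t\ge4$, Cauchy's formula outside $|z|=2$ gives $|u(t)|\le C|u|_{\mathcal C}/t$, and so $\|R(t)\|\le C/t$. Every interval $[\rho/(4q),\rho]$ contains a point $t$ of one of these two kinds. Therefore $\Lambda(A)\le Cq^2$. The functions $(1/\chi-1)/z^j$, $j=1,2$, are uniformly bounded on $\mathcal C$, so $\|A^{-1}b\|\le C$.

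Take $u=f/\chi$, where
$$f(z)=\prod_{j=1}^l(1-q^jz)^{4^{l-j}}.$$
On $\mathcal C_i$ with $i\le l$, separating the factors with $j=i$, $j>i$, and $j<i$ gives
$$|f|^{4^{i-l}}\le q^{-1}\prod_{p\ge1}(2q^p)^{4^{-p}}\prod_{p\ge1}(1+2q^{-p})^{4^p}\le2^{1/3}q^{-5/9}e^{8/(q-4)}<1.$$
On the disc $|z|\le q^{-l}$, which contains the remaining small circles, $|f|\le\exp\sum_{p\ge0}(4/q)^p\le e^{4/3}$. On $|z|=2$,
$$|f|\le\prod_{j=1}^l(3q^j)^{4^{l-j}}\le q^{4^l}\le2^n.$$
Thus $|u|\le C$ on $\mathcal C$ and on that disc. Using Schwarz's lemma in the disc, we find $|(u-1)/z|\le Cq^l$ on all of $\mathcal C$. Hence $\|u\|\le Cq^l$.

The coefficient $u_2$ is a sum of positive terms, one of which is $q^{2l-1}$. By (4.2) and (4.3), $\beta\ge c\,q^{(l-1)/2}$. Since $k\le4^l\log_2q$, this exceeds $k^{(\log_2q)/5}$ for large $l$. □

## 5. Summary discussion.

Exact breakdown of GMRES is governed by the null-spaces of $A$ and $A^*$. The corresponding quantity for near breakdown is $\Lambda(A)$, which measures how large a disc about the origin a pseudospectrum can contain, relative to its level.

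In §2, we showed that a bound on $\Lambda(A)$ makes each iterate a near minimizer of $\|b-Ax\|+\alpha\|x\|$ for $\sigma_{k+1}\le\alpha\le\sigma_k$. The factor depends only on $\Lambda(A)$ and $k$. For families of fixed order, such a bound is also necessary, and it is equivalent to comparability of singular values and eigenvalue moduli. When repeated copies and perturbations are admitted, the best factor lies between a multiple of $\sqrt\Lambda/n$ and $(18\Lambda)^{7+\log_2k}$, once $k$ exceeds a multiple of $n\log(2\Lambda)$. We have not proved this quantitative lower bound for a single copy of $A$.

In §3, the upper bound was carried over to floating point arithmetic under (F1)–(F3). This justifies termination at near breakdown for several common classes of matrices, with no assumption on rank or on a gap in the singular values. The bounds concern the residual and the size of the computed solution. They do not limit the number of steps or the forward error.

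In §4, we showed that the exponent 2 under (C) cannot be lowered, and that the exponent under (D) must grow like $\log\Lambda$.
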